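# Maximum Bias of Multivariate Regression S-Estimators and Least Favorable Contamination in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The breakdown point of a multivariate regression S-estimator tells how many outliers leave the estimator bounded. We determine how large the bound is. For any data set and any number of replaced observations below breakdown, we characterize the worst-case error of the coefficient matrix in operator norm. Our main result concerns the intercept and the scatter matrix at the normal model, for smooth loss functions with nonincreasing weights, such as Tukey's biweight. For a fixed contamination fraction $\epsilon$ below breakdown and every sufficiently large number $q$ of responses, a point mass is least favorable for the intercept among all contaminations, and the exact maximum bias is given by a problem in four variables. We obtain closed forms, with relative error $O(1/q)$, for this bias and for the extreme eigenvalues of the scatter matrix. Under the same model and loss conditions, in every fixed dimension $q\ge2$, the maximum bias of the 50% breakdown location estimator explodes like an explicit constant times $(1-2\epsilon)^{-1-q/2}$.

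*Key words and phrases:* Breakdown point, gross-error neighborhood, maximum bias, point-mass contamination.

## 1. Introduction

Suppose that a response $y\in\mathbb R^q$ depends on a predictor $x\in\mathbb R^p$ through $y=\mathcal B^\top x+e$, where the error $e$ has center zero and scatter matrix $\Sigma$. The choice $p=1$, $x=1$ gives the location and scatter model. S-estimators of $(\mathcal B,\Sigma)$ minimize the determinant of the scatter matrix under a bound on the average loss of the residual distances. They go back to Rousseeuw and Yohai (1984) for one response and to Davies (1987) for location and scatter.

Extending Lopuhaä and Rousseeuw (1991), Van Aelst and Willems (2005, Theorem 1) gave the breakdown point of these estimators at a sample $\mathcal Z_n$ as

$$\frac1n\min\big(\lceil nr\rceil,\ \lceil n-nr\rceil-k(\mathcal Z_n)\big).\tag{1.1}$$

Here $r$ is the tuning constant and $k(\mathcal Z_n)$ is the largest number of observations on a hyperplane through the origin of $\mathbb R^{p+q}$. Breakdown bounds have since been obtained for MM-estimators (Kudraszow and Maronna (2011)) and for structured covariance matrices (Lopuhaä, Gares and Ruiz-Gazen (2023)). These results say that the damage caused by fewer outliers is finite, but not how large it is.

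For one response the size of the damage is well understood. Martin, Yohai and Zamar (1989) found the maximum bias of the slopes, and Berrendero and Zamar (2001) treated nonelliptical predictors and the intercept; see also Berrendero, Mendes and Tyler (2007). Ke and Avella Medina (2026) give finite-sample formulas for univariate convex M-estimators.

In several dimensions, maximum bias results exist for M-estimators of scatter with known location (Adrover (1998)), projection estimators (Adrover and Yohai (2002)) and depth estimators (Chen and Tyler (2002), Adrover and Ruiz (2025)). The last paper notes that estimation of the location is usually left out of such derivations for scatter because the analysis becomes intractable. Estimators that minimize a determinant have mostly been examined at point masses (see e.g., Yohai and Maronna (1990) and Maronna and Yohai (1995)), and Rocke (1996) showed that S-estimators can fail to reject distant outliers in high dimensions. We know of no earlier determination of the maximum bias of multivariate location S-estimators over all contaminations.

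In this paper we replace the finiteness assertion behind (1.1) by the value of the worst case. For the slopes, the leverage point argument of Martin, Yohai and Zamar (1989) can be adapted. It does not apply to an intercept, where the outliers act jointly on the center, size and shape of the fitted ellipsoid. Theorem 3, our main result, solves this problem at the normal model when $q$ is large.

Section 2 contains the definitions and the finite-sample result. Section 3 treats the normal model, Section 4 specializes to the biweight, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2. Definitions and Finite-Sample Bias

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The positive definite symmetric $q\times q$ matrices form the set $\mathrm{PDS}(q)$. Fix $0<r<1$. We always assume the first of the following conditions on the loss, and the second only where stated.

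**(R1)** $\rho$ is continuous, $\rho(0)=0$, $\rho$ is strictly increasing on $[0,c]$, and $\rho=1$ on $[c,\infty)$.

**(R2)** $\rho(t)=f(t^2/c^2)$, where $f$ is concave on $[0,\infty)$ and has a Lipschitz second derivative.

Concavity of $f$ means that the weight $\rho'(t)/t$ is nonincreasing. Tukey's biweight satisfies both conditions, with $f(s)=1-(1-s)_+^3$.

**Definition 1.** Let $H$ be a distribution of $(x,y)$ and put $d=|C^{-1/2}(y-B^\top x)|$. A pair $(B,C)\in\mathbb R^{p\times q}\times\mathrm{PDS}(q)$ is *feasible* for $H$ if $E_H\rho(d)\le r$. An *S-solution* is a feasible pair with minimal $\det C$. For a sample, $H$ is the empirical distribution.

An S-solution meets the constraint with equality, since otherwise $C$ could be shrunk. So whenever solutions exist, they are those of the usual definition. Changing $c$ multiplies $C$ by a constant and leaves $B$ unchanged. Worst cases are taken over all solutions.

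Let $k_y\le k(\mathcal Z_n)$ be the largest number of observations that satisfy one relation $v^\top y=h^\top x$ with $v\ne0$. Let $d_i(B,C)$ be the distance of observation $i$. For a set $I$ of $n-m$ indices, define

$$D_I=\inf\Big\{\det C:\ \sum_{i\in I}\rho(d_i(B,C))\le nr-m\ \text{ for some }B\Big\},$$

$$\mathcal R_I=\Big\{B:\ \sum_{i\in I}\rho(d_i(B,C))\le nr\ \text{ for some }C\text{ with }\det C\le D_I\Big\}.$$

The union $\mathcal R_m$ of the sets $\mathcal R_I$ depends on the original observations only.

**Theorem 1.** *Let $1\le m<\min(nr,\ n-nr-k_y)$, and consider all samples obtained from $\mathcal Z_n$ by replacing at most $m$ observations by arbitrary points of $\mathbb R^{p+q}$. Each has an S-solution $(\widehat B,\widehat C)$, and all the matrices $\widehat C$ lie in one compact subset of $\mathrm{PDS}(q)$. For every $h\in\mathbb R^p$, the set of values of $\widehat B^\top h$ has the same closure as $\{B^\top h:B\in\mathcal R_m\}$. Hence, for any matrix $B_0$,*

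$$\sup\|\widehat B-B_0\|=\sup_{B\in\mathcal R_m}\|B-B_0\|.$$

*This supremum is finite if $m<n-nr-k(\mathcal Z_n)$.*

Theorem 1 covers every $m\geq1$ with $m/n$ below (1.1). It recovers the boundedness guaranteed there and identifies the worst-case error. Its proof moves the predictors freely, however. When a coordinate of $x$ must remain equal to one, the intercept needs a different argument.

## 3. Maximum Bias at the Normal Model

From now on $x=(1,\tilde x^\top)^\top$ and $B^\top x=\mu+\Gamma^\top\tilde x$. By equivariance, the model with independent normal predictors and errors reduces to the distribution $H_0$ under which $(\tilde x,y)$ is standard normal. Fix

$$0<\epsilon<\min(r,1-r).$$

Let $\mathcal S_\epsilon$ be the set of all S-solutions $(\mu,\Gamma,C)$ at the distributions $(1-\epsilon)H_0+\epsilon Q$, where $Q$ is any distribution of $(\tilde x,y)$. Solutions exist for every $Q$. The maximum bias of the intercept is

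$$\mathrm{MB}(\epsilon)=\sup_{\mathcal S_\epsilon}|\mu|.$$

With $Z\sim N_q(0,I)$, define $\sigma_0<\sigma_\infty$ and $R$ by

$$E\rho\Big(\frac{|Z|}{\sigma_0}\Big)=\frac r{1-\epsilon},\qquad E\rho\Big(\frac{|Z|}{\sigma_\infty}\Big)=\frac{r-\epsilon}{1-\epsilon},\qquad R=\Big(\frac{\sigma_\infty}{\sigma_0}\Big)^q .$$

The two scales correspond to outliers with zero and with infinite residuals.

### 3.1. Slopes

**Proposition 1.** *For $p\ge2$, the closure of the set of slopes in $\mathcal S_\epsilon$ is $\{\Gamma:\det(I+\Gamma^\top\Gamma)\le R^2\}$. The maximum bias of the slopes is $(R^2-1)^{1/2}$, in operator norm as well as in Frobenius norm.*

For $q=1$ this is the formula of Martin, Yohai and Zamar (1989). We record it for comparison with the intercept.

### 3.2. Location in a fixed dimension

Let $q\ge2$. Consider an ellipsoid centered at $\theta e_1$, with scale $\lambda$ along the first coordinate vector $e_1$ and scale $\sigma$ in the other directions. Its loss at the model is

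$$g(\theta,\lambda,\sigma)=E\rho\Big(\Big[\frac{(Z_1-\theta)^2}{\lambda^2}+\frac{Z_2^2+\dots+Z_q^2}{\sigma^2}\Big]^{1/2}\Big).$$

Call $(\theta,\lambda,\sigma,\tau)$ *admissible* if $\theta\ge0$, $\lambda,\sigma>0$, $0\le\tau\le c$ and

$$(1-\epsilon)g(\theta,\lambda,\sigma)+\epsilon\rho(\tau)\le r,\qquad \lambda\sigma^{q-1}\le\sigma_\infty^q.\tag{3.1}$$

Let $Y_*$ be the maximum of $\theta+\lambda\tau$ over admissible quadruples, and let $(\theta_*,\lambda_*,\sigma_*,\tau_*)$ be any maximizer. Thus $Y_*$ is the largest distance at which such an ellipsoid can absorb a point mass and still compete with the fit that rejects it.

**Theorem 2.** *Let $p=1$ and $q\ge2$. Then $\theta_*\le\mathrm{MB}(\epsilon)\le Y_*$. If (R2) holds and $r=1/2$, then $\theta_*/Y_*\to1$ as $\epsilon\uparrow1/2$, and*

$$\mathrm{MB}(\epsilon)\sim\gamma_*\,\{qf'(0)\}^{q/2}\,(1-2\epsilon)^{-1-q/2},$$

*where $\gamma_*=\max_{t\ge0}t\gamma(t)$ and $\gamma(t)=(2\pi)^{-(q-1)/2}\int_{\mathbb R^{q-1}}\{1-f(t^2+|z|^2)\}\,dz$.*

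### 3.3. Intercept and scatter in high dimensions

We now keep $\epsilon$ fixed. Under (R2), define $0<s_\infty<s_0<1$ and $0<w<1$ by

$$f(s_0)=\frac r{1-\epsilon},\qquad f(s_\infty)=\frac{r-\epsilon}{1-\epsilon},\qquad w=\frac{\epsilon f'(0)}{\epsilon f'(0)+(1-\epsilon)f'(s_0)}.$$

These numbers do not depend on the dimensions.

**Theorem 3.** *Assume (R1) and (R2). There are constants $q_0$ and $K$, depending only on $f$, $r$ and $\epsilon$, such that the following statements hold for all $q\ge q_0$ and all $p\ge1$. Each $O(1/q)$ term is at most $K/q$ in absolute value.*

*(a) The maximum bias of the intercept is exactly*

$$\mathrm{MB}(\epsilon)=\theta_*.$$

*It is attained when $Q$ is the point mass at $(\tilde x,y)=(0,Y_*e_1)$. If $p=1$, it is attained only by point masses at distance $Y_*$ from the origin.*

*(b) The bias and the least favorable distance satisfy*

$$\theta_*=\sqrt w\,R\,\{1+O(1/q)\},\qquad Y_*=\frac R{\sqrt w}\{1+O(1/q)\}.$$

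*(c) Every $(\mu,\Gamma,C)\in\mathcal S_\epsilon$ satisfies*

$$I+\Gamma^\top\Gamma+\frac{\mu\mu^\top}w\ \preceq\ \Big(1+\frac Kq\Big)\frac C{\sigma_0^2}.\tag{3.2}$$

*Moreover,*

$$\sup_{\mathcal S_\epsilon}\lambda_{\max}(C)=\sigma_0^2R^2\{1+O(1/q)\},\qquad \inf_{\mathcal S_\epsilon}\lambda_{\min}(C)=\sigma_0^2\{1+O(1/q)\},$$

*and the supremum of the condition number of $C$ is $R^2\{1+O(1/q)\}$.*

At distance $Y_*$, the fit that absorbs the outliers ties with the fit that rejects them. The value in (a) does not depend on how this tie is broken: the proof shows that for point masses at $(0,Ye_1)$ with $Y\uparrow Y_*$, all solutions have $|\mu|\to\theta_*$.

The number $w$ is the limiting share of the total weight that the least favorable outliers receive. By Proposition 1, the ratio of the maximum biases of intercept and slopes tends to $\sqrt w$.

## 4. Example

For the biweight,

$$s_0=1-\Big(\frac{1-r-\epsilon}{1-\epsilon}\Big)^{1/3},\qquad s_\infty=1-\Big(\frac{1-r}{1-\epsilon}\Big)^{1/3}.$$

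Taylor's formula gives $Ef(\alpha\chi_q^2/q)=f(\alpha)+\alpha^2f''(\alpha)/q+O(q^{-3/2})$. Solving for the two scales and applying Theorem 3, we obtain, as $q\to\infty$,

$$\mathrm{MB}(\epsilon)\sim\sqrt w\,\exp\Big(\frac{s_0}{1-s_0}-\frac{s_\infty}{1-s_\infty}\Big)\Big(\frac{s_0}{s_\infty}\Big)^{q/2}.$$

Table 4.1 evaluates this expression for the 50% and 25% breakdown estimators. Neither breaks down at the contamination levels shown, but their biases grow exponentially in $q$ at quite different rates.

**Table 4.1.** Large-$q$ maximum bias of the biweight intercept, with rounded constants.

| $r$ | $\epsilon$ | $s_0$ | $s_\infty$ | $w$ | $\mathrm{MB}(\epsilon)$ |
|---|---|---|---|---|---|
| 0.50 | 0.10 | 0.237 | 0.178 | 0.160 | $0.440\times1.154^q$ |
| 0.50 | 0.20 | 0.279 | 0.145 | 0.325 | $0.708\times1.387^q$ |
| 0.25 | 0.10 | 0.103 | 0.059 | 0.121 | $0.367\times1.320^q$ |
| 0.25 | 0.20 | 0.117 | 0.021 | 0.243 | $0.551\times2.349^q$ |

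## 5. Remarks

We have not made $q_0$ explicit, and we do not know whether point masses are least favorable for the biweight intercept in every dimension. For small $q$ and $p=1$, Theorem 2 gives bounds that become sharp near 50% breakdown. For the eigenvalues of the scatter matrix, Theorem 3 determines the worst case only up to a factor $1+O(1/q)$. Its proof uses the concentration of normal distances, so it does not cover multivariate Student errors.

## Appendix. Proofs

### A.1. Proof of Theorem 1

Each $D_I$ is finite because $m<nr$. Suppose that $\sum_{i\in I}\rho(d_i(B,C))\le nr$. Then $J=\{i\in I:d_i<c\}$ has at least $n-m-nr>k_y$ elements, so

$$\eta_J=\min_{|v|=1}\min_h\sum_{i\in J}(v^\top y_i-h^\top x_i)^2>0.$$

For $i\in J$ we have $\{v^\top(y_i-B^\top x_i)\}^2\le c^2v^\top Cv$. Therefore $\lambda_{\min}(C)\ge\eta_J/(nc^2)$. There are finitely many sets $J$, so a bound on $\det C$ confines $C$ to a compact subset of $\mathrm{PDS}(q)$.

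Take a contaminated sample that retains the observations in $I$. Every pair in the definition of $D_I$ is feasible for it, so its infimal determinant is at most $D_I$. Along a subsequence of a minimizing sequence, $C$ converges, the set of sample points with distance below $c$ is constant, and their residuals converge. The possible residual arrays on this set form a closed affine space, so the limit is the residual array of some $B$. Since $\rho\le1$, the resulting pair is feasible, and hence is a solution. Every solution has $\det\widehat C\le D_I$ and $\widehat B\in\mathcal R_I$.

Conversely, let $B\in\mathcal R_I$, with accompanying matrix $C$. Replace the other $m$ observations by $(Lh,LB^\top h)$, so that $(B,C)$ is feasible. If the minimal determinant is $D_I$, then $(B,C)$ is itself a solution. Otherwise, by the definition of $D_I$, every solution gives the new point a distance below $c$. Then

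$$L|(\widehat B-B)^\top h|\le c\,\lambda_{\max}(\widehat C)^{1/2}.$$

Letting $L\to\infty$ proves the statement about closures. Taking the supremum over unit vectors $h$ gives the norm identity.

Finally, if $m<n-nr-k(\mathcal Z_n)$, the $x_i$ with $i\in J$ span $\mathbb R^p$. Their residuals are bounded, so $\mathcal R_m$ is bounded. ∎

### A.2. Symmetrization and the proof of Proposition 1

Among sets of a given volume, the centered ball has the largest standard normal probability. Thus, for $Z\sim N_k(0,I)$, any $h\in\mathbb R^k$, $C\in\mathrm{PDS}(k)$ and bounded nondecreasing $\varphi$,

$$E\varphi(|C^{-1/2}(Z-h)|)\ge E\varphi\big(|Z|/(\det C)^{1/(2k)}\big).\tag{A.1}$$

This is the comparison behind the uniqueness theorem of Davies (1987).

Write $E_0$ for expectation under $H_0$, and put $\Omega=I+\Gamma^\top\Gamma$. Under $H_0$ the residual is $N(-\mu,\Omega)$, so (A.1) gives

$$\begin{aligned}(1-\epsilon)E_0\rho(d)\le r&\ \Longrightarrow\ \det C\ge\sigma_0^{2q}\det\Omega,\\ (1-\epsilon)E_0\rho(d)\le r-\epsilon&\ \Longrightarrow\ \det C\ge\sigma_\infty^{2q}.\end{aligned}\tag{A.2}$$

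The triple $(0,0,\sigma_\infty^2I)$ is feasible for every $Q$. We may therefore minimize over

$$\mathcal K=\{(\mu,\Gamma,C):(1-\epsilon)E_0\rho(d)\le r,\ \det C\le\sigma_\infty^{2q}\}.$$

On $\mathcal K$, (A.2) bounds $\Gamma$. The event $d<c$ has $H_0$-probability at least $1-r/(1-\epsilon)>0$, which bounds $\lambda_{\min}(C)$ from below. The determinant then bounds $\lambda_{\max}(C)$, and the same probability bound controls $\mu$. Hence $\mathcal K$ is compact and solutions exist.

**Proof of Proposition 1.** By (A.2), every solution has $\det\Omega\le R^2$.

Conversely, let $\det\Omega<R^2$, and let $Q$ be the law of $(LU,L\Gamma^\top U)$ with $U\sim N_{p-1}(0,I)$. Then $(0,\Gamma,\sigma_0^2\Omega)$ is feasible. Any limit point $(\mu',\Gamma',C')$ of solutions as $L\to\infty$ therefore has $\det C'<\sigma_\infty^{2q}$. If $\Gamma'\ne\Gamma$, the outlier residuals diverge almost surely along the subsequence. The limit then satisfies $(1-\epsilon)E_0\rho(d)\le r-\epsilon$, contrary to (A.2). So $\Gamma'=\Gamma$, and the first assertion follows on taking closures.

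The second follows from $\det\Omega\ge1+\|\Gamma\|_F^2\ge1+\|\Gamma\|^2$, with equalities when $\Gamma$ has rank one. ∎

Now let $p=1$. Given $(\mu,C)$ and a unit vector $v$, put

$$\theta=|v^\top\mu|,\qquad\lambda^2=v^\top Cv,\qquad\lambda\sigma^{q-1}=(\det C)^{1/2}.$$

In coordinates with $v=e_1$, the squared distance is $(y_1-\mu_1)^2/\lambda^2$ plus a squared Mahalanobis distance in the remaining coordinates. The latter has a center depending on $y_1$ and a scatter matrix of determinant $\sigma^{2(q-1)}$. Applying (A.1) conditionally on $y_1$ gives

$$g(\theta,\lambda,\sigma)\le E_0\rho(d).\tag{A.3}$$

For a point $Yv$, the number $\tau=|Y-v^\top\mu|/\lambda$ is at most its distance $d$, and $Y\le\theta+\lambda\tau$. We call the passage to $(\theta,\lambda,\sigma,\tau)$ *symmetrization along $v$*.

**Lemma 1.** *The maximum $Y_*$ is attained, and every maximizer has equality in both constraints of (3.1). For $p=1$, the pair $(\theta_*e_1,C_*)$ with $C_*=\mathrm{diag}(\lambda_*^2,\sigma_*^2,\dots,\sigma_*^2)$ is an S-solution when $Q$ is the point mass at $Y_*e_1$.*

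*Proof.* Attainment follows from the compactness of $\mathcal K$. If the first constraint is strict, we can increase $\theta$. If the second is strict, a small increase of $\lambda$ makes the first strict without decreasing $\theta+\lambda\tau$.

The pair $(\theta_*e_1,C_*)$ is feasible and has determinant $\sigma_\infty^{2q}$. By (A.2), a feasible pair with smaller determinant would give $Y_*e_1$ a distance below $c$. Symmetrizing it along $e_1$ would produce a maximizer with a strict second constraint. ∎

### A.3. Proof of Theorem 2

Lemma 1 gives $\mathrm{MB}(\epsilon)\ge\theta_*$. For any solution with $\mu\neq0$, (A.3) with $v=\mu/|\mu|$ shows that $(|\mu|,\lambda,\sigma,0)$ is admissible. Hence $\mathrm{MB}(\epsilon)\le Y_*$.

For the limit, take $c=1$ and put $\delta=(1/2-\epsilon)/(1-\epsilon)\sim1-2\epsilon$. Since $Ef(|Z|^2/\sigma_\infty^2)=\delta$, dominated convergence gives

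$$D:=\sigma_\infty^q\sim\{qf'(0)/\delta\}^{q/2}.$$

With $G=1-g$, the first constraint reads $G\ge\delta+\epsilon\rho(\tau)/(1-\epsilon)$. Put $X=(Z_1-\theta)/\lambda$. Conditionally on $Z_1$, the expectation of $1-\rho(d)$ is

$$\frac{\sigma^{q-1}}{(2\pi)^{(q-1)/2}}\int\{1-f(X^2+|z|^2)\}e^{-\sigma^2|z|^2/2}dz\ \le\ \sigma^{q-1}\gamma(X).\tag{A.4}$$

Let $t_0$ maximize $t\gamma(t)$, fix $\eta>0$, and choose

$$\tau=0,\qquad\sigma^{q-1}=(1+\eta)\delta/\gamma(t_0),\qquad\lambda=D/\sigma^{q-1},\qquad\theta=t_0\lambda.$$

Then $\sigma\to0$ and $X\to-t_0$, so $G\sim(1+\eta)\delta$ and the quadruple is eventually admissible. As $\eta$ is arbitrary, $\liminf\delta Y_*/D\ge\gamma_*$.

At a maximizer, multiply $\theta_*\le\lambda_*|X|+|Z_1|$ by $1-\rho(d)$ and take expectations. By (A.4),

$$\delta\theta_*\le G\theta_*\le D\gamma_*+1.$$

Also $\lambda_*\le D\gamma(0)/G$ by (A.4), and $\tau_*^2\le f(\tau_*^2)\le2G$ for $\epsilon\ge1/3$. Thus $\lambda_*\tau_*\le D\gamma(0)(2/\delta)^{1/2}=o(D/\delta)$. It follows that $\theta_*\sim Y_*\sim\gamma_*D/\delta$. ∎

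### A.4. Bounds valid for every contamination

In Sections A.4–A.6 we take $p=1$. From here on $c^2=q$ and $q$ is large. The constants $K$, which may change from line to line, and all $O$ and $o$ terms depend only on $f$, $r$ and $\epsilon$. In particular, they are uniform in $Q$.

Put $u=f'$. This function is nonincreasing, positive on $[0,1)$ and zero on $[1,\infty)$. The functions $f(s)$, $u(s)$ and $su(s)$ are bounded and have Lipschitz derivatives. Concavity gives

$$su(s)\le f(s)\le su(0),\qquad f(s)\ge\min(s,1).$$

Set

$$W_0=(1-\epsilon)u(s_0),\quad W_1=\epsilon u(0),\quad\alpha_0=\sigma_0^{-2},\quad F(\alpha)=Ef(\alpha\chi^2_q/q),$$

so that $w=W_1/(W_0+W_1)$. The function $F$ is concave. On bounded sets, Taylor's formula gives $F=f+O(1/q)$ and $F'=u+O(1/q)$. Since $F(\alpha_0)=f(s_0)$, we have $\alpha_0=s_0+O(1/q)$. Likewise $\sigma_\infty^{-2}=s_\infty+O(1/q)$, so $R$ grows exponentially in $q$. We also use the elementary inequality

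$$\log\xi\le(\xi-1)-(\xi-1)^2/4,\qquad0<\xi\le2.\tag{A.5}$$

**Lemma 2.** *Let $X\sim N_k(-a,A)$ and $\alpha=E|X|^2/k$. If $\varphi'$ is Lipschitz with constant $L$, then*

$$|E\varphi(|X|^2)-E\varphi(\alpha\chi_k^2)|\le L\big(\|A-\alpha I\|_F^2+2a^\top Aa+2\alpha|a|^2\big).$$

*Proof.* Write $X=A^{1/2}Z-a$ and $U=|X|^2-\alpha|Z|^2$. Then

$$EU^2=2\|A-\alpha I\|_F^2+4a^\top Aa,\qquad E(U\mid|Z|)=|a|^2(1-|Z|^2/k).$$

Expand $\varphi$ about $\alpha|Z|^2$. The remainder contributes at most $LEU^2/2$. The linear term has expectation

$$|a|^2E\big[\{\varphi'(\alpha|Z|^2)-\varphi'(\alpha k)\}(1-|Z|^2/k)\big],$$

which is at most $2L\alpha|a|^2$ in absolute value. ∎

Let $(\mu,C)$ be a solution at $H=(1-\epsilon)H_0+\epsilon Q$. Define

$$t=C^{-1/2}(y-\mu),\quad s=|t|^2/q,\quad A=C^{-1},\quad a=C^{-1/2}\mu,\quad M=A+aa^\top.$$

Under $H_0$, $t\sim N(-a,A)$ has second moment matrix $M$, and $s$ has mean $\bar s=\operatorname{tr}M/q$.

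A solution minimizes $E_Hf(s)$ among pairs with the same determinant. Differentiating along translations and volume-preserving linear maps of $t$ gives the estimating equations (cf. Lopuhaä (1989))

$$E_Hf(s)=r,\qquad E_Hu(s)t=0,\qquad E_Hu(s)tt^\top=\kappa I,\tag{A.6}$$

where $\kappa=E_Hsu(s)\le r$. No moments of $Q$ are needed, since $u$ has bounded support.

**Lemma 3.** *Every solution satisfies*

*(i) $\|M\|\le K$;*

*(ii) $A+aa^\top/w\preceq\alpha_0(1+K/q)I$;*

*(iii) $\lambda_{\max}(C)/\det C\le\alpha_0^{q-1}(1+K/q)$.*

*Proof.* (i) Fix $s_1\in(s_0,1)$ and put $2\eta=1-f(s_0)/f(s_1)>0$. Since $E_0f(s)\le f(s_0)$, the event $s\le s_1$ has $H_0$-probability at least $2\eta$.

There is a $\delta_0>0$ such that $P(|X|\le\delta_0)\le\eta$ for all normal $X$ with $EX^2=1$. Indeed, these laws, including the degenerate ones, form a compact family with no atom at zero. For a unit vector $v$, (A.6) now yields

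$$r\ge\kappa\ge(1-\epsilon)u(s_1)\,\eta\,\delta_0^2\,v^\top Mv.$$

(ii) Under $H_0$, with $X=v^\top t$,

$$\operatorname{Var}(s)=\frac{2\operatorname{tr}A^2+4a^\top Aa}{q^2},\qquad\operatorname{Cov}(s,X)=-\frac{2v^\top Aa}q,$$

$$\operatorname{Cov}(s,X^2)=\frac{2v^\top A^2v+4(v^\top a)(v^\top Aa)}q.$$

All three are $O(1/q)$ by (i). As $s$ is a quadratic polynomial in normal variables, also $E_0(s-\bar s)^4=O(q^{-2})$. Expansion about $\bar s$ gives

$$E_0f(s)=f(\bar s)+O(1/q),\qquad E_0u(s)X^j=u(\bar s)E_0X^j+O(1/q),\quad j=1,2.\tag{A.7}$$

In particular $\bar s\le s_0+O(1/q)$, and so $W:=(1-\epsilon)u(\bar s)\ge W_0-O(1/q)$. Put $\nu=\epsilon E_Qu(s)t$ and $V=\epsilon E_Qu(s)tt^\top$. With errors in Euclidean and operator norm, (A.6) becomes

$$\nu=Wa+O(1/q),\qquad WM+V=\kappa I+O(1/q).\tag{A.8}$$

Let $T=\operatorname{tr}(M-\alpha_0I)=q(\bar s-\alpha_0)$ and $S=\|M-\alpha_0I\|_F^2$. Since $\|A-\bar sI\|_F\le\sqrt S+|a|^2$, Lemma 2 gives $E_0f(s)=F(\bar s)+O((1+S)/q^2)$. By the concavity of $f$ and $F$,

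$$\begin{aligned}\frac{\operatorname{tr}V}q\le\epsilon E_Qf(s)&=(1-\epsilon)\{F(\alpha_0)-E_0f(s)\}\\&\le(1-\epsilon)F'(\bar s)(\alpha_0-\bar s)+\frac{K(1+S)}{q^2}.\end{aligned}$$

Therefore

$$T+\frac{\operatorname{tr}V}W\le\frac{K(1+|T|+S)}q.\tag{A.9}$$

The right side is $O(1)$ by (i). Taking the trace in (A.8), we get

$$\bar s-O(1/q)\le\kappa/W\le\alpha_0+O(1/q).\tag{A.10}$$

By the Cauchy–Schwarz inequality and $\epsilon E_Qu(s)\le W_1$, we have $V\succeq\nu\nu^\top/W_1$. Hence (A.8) and (A.10) give

$$A+(1+W/W_1)aa^\top\preceq\{\alpha_0+O(1/q)\}I.$$

Since $1+W/W_1\ge1/w-O(1/q)$, this proves (ii).

(iii) Let $v$ be a unit eigenvector for $\lambda_{\max}(C)$, and let $M'$ be the compression of $M$ to $v^\perp$. Define $T'$ and $S'$ from $M'$ as $T$ and $S$ were defined from $M$. By (i), $T-T'$ and $S-S'$ are $O(1)$. By (A.8) and (A.10),

$$v^\top Mv\ge\alpha_0-\operatorname{tr}V/W-K(1+|T|)/q.$$

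With (A.9), this gives

$$T'=T+\alpha_0-v^\top Mv\le K(1+|T'|+S')/q,$$

and so $T'\le K(1+S')/q$ for large $q$. By (ii), the eigenvalues of $M'/\alpha_0$ lie in $(0,2]$. Thus (A.5) gives

$$\log\det(M'/\alpha_0)\le T'/\alpha_0-S'/(4\alpha_0^2)\le K/q.$$

Finally, $M'$ dominates the compression of $A$, whose determinant is $\lambda_{\max}(C)/\det C$. ∎

### A.5. The extremal point mass

Write $a_*=\theta_*/\lambda_*$ and $\alpha_*=\sigma_*^{-2}$.

**Lemma 4.** *Up to factors $1+O(1/q)$,*

$$Y_*=R/\sqrt w,\quad\lambda_*=\sigma_0R,\quad a_*=\sqrt{w\alpha_0},\quad\tau_*=a_*W_0/W_1,\quad\alpha_*=\alpha_0.$$

*Proof.* We first bound $Y_*$ from below. For a constant $N$ and $q\ge N$, take

$$\alpha=\sigma^{-2}=\alpha_0(1-N/q^2),\quad\lambda=\sigma_\infty^q/\sigma^{q-1},\quad\theta=\lambda\sqrt{w\alpha},\quad\tau=\sqrt{w\alpha}\,W_0/W_1.$$

For this ellipsoid, $\bar s=\alpha-(1-w)\alpha/q+\lambda^{-2}/q$, where $\lambda^{-2}$ is exponentially small. Also $\|A-\bar sI\|_F=O(1)$, so Lemma 2 gives $g=F(\bar s)+O(q^{-2})$. Bounding $F$ by its tangent at $\alpha_0$, we obtain

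$$(1-\epsilon)g\le r-\frac{W_0(1-w)\alpha}q-\frac{\{W_0\alpha_0+O(1/q)\}N}{q^2}+O(q^{-2}),$$

with $O$ terms independent of $N$. Moreover $\epsilon\rho(\tau)\le W_1\tau^2/q=W_0(1-w)\alpha/q$. The quadruple is therefore admissible for a sufficiently large fixed $N$, and

$$Y_*\ge\lambda\sqrt{\alpha/w}=\frac R{\sqrt w}(1-N/q^2)^{q/2}\ge\frac R{\sqrt w}(1-K/q).\tag{A.11}$$

By Lemma 1, Lemma 3 applies to the maximizer. It gives

$$a_*\le\sqrt{w\alpha_0}(1+K/q),\quad\lambda_*\le\sigma_0R(1+K/q),\quad\alpha_*\le\alpha_0(1+K/q).\tag{A.12}$$

At the maximizer, $g\ge Ef(\alpha_*\chi^2_{q-1}/q)=f(\alpha_*)+O(1/q)$ and $\rho(\tau_*)\ge\tau_*^2/q$. Hence (3.1) implies $\epsilon\tau_*^2/q\le u(0)(\alpha_0-\alpha_*)+K/q$, and

$$\lambda_*=\sigma_0R(\alpha_*/\alpha_0)^{(q-1)/2}\le KR\exp(-\tau_*^2/K).$$

Since $\lambda_*(a_*+\tau_*)=Y_*\ge R/2$, we conclude that $\tau_*=O(1)$ and $\lambda_*\ge R/K$. It follows that $\alpha_*=\alpha_0+O(1/q)$, and hence $W=W_0+O(1/q)$.

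Now (A.8) gives $W_1\tau_*=W_0a_*+O(1/q)$, so that $Y_*=\lambda_*\{a_*/w+O(1/q)\}$. By (A.11), the first two bounds in (A.12) must be equalities up to $1+O(1/q)$. ∎

### A.6. Exact optimality

The preceding lemmas show that the point mass is nearly least favorable. To remove the error term, we show that a departure of size $\Delta$ from it loses at least $\Delta/K$, while the approximation errors change by only $o(\Delta)$.

**Lemma 5.** *For large $q$, every solution satisfies $|\mu|^2/\det C\le\theta_*^2/\sigma_\infty^{2q}$. Equality requires $Q$ to be a point mass at distance $Y_*$.*

*Proof.* Suppose that

$$|\mu|^2/\det C\ge\theta_*^2/\sigma_\infty^{2q}=w\alpha_0^q\{1+O(1/q)\}.\tag{A.13}$$

Choose orthonormal coordinates in which $A=\mathrm{diag}(\beta,\alpha_2,\dots,\alpha_q)$, with $\beta$ the smallest eigenvalue and $a_1\ge0$. Sums and products over $j$ run from $2$ to $q$. With $\Pi=\prod\alpha_j$,

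$$\frac{|\mu|^2}{\det C}=\beta|\mu|^2\,\Pi,\qquad\beta|\mu|^2=a_1^2+\beta\sum\frac{a_j^2}{\alpha_j}.\tag{A.14}$$

*Step 1: localization.* Lemma 3(ii) is equivalent to $I+\mu\mu^\top/w\preceq\alpha_0(1+K/q)C$, so $\beta+\beta|\mu|^2/w\le\alpha_0(1+K/q)$. Lemma 3(iii) says that $\Pi\le\alpha_0^{q-1}(1+K/q)$. Together with (A.13), these bounds force

$$\Pi=\alpha_0^{q-1}\{1+O(1/q)\},\qquad\beta|\mu|^2=w\alpha_0+O(1/q),\qquad\beta=O(1/q).$$

The numbers $\log\{\alpha_0(1+K/q)/\alpha_j\}$ are nonnegative and have a bounded sum. Thus the $\alpha_j$ are bounded away from zero and $\sum|\alpha_j-\alpha_0|=O(1)$. Consequently $a_1^2=ws_0+O(1/q)$ and $\bar s=s_0+O(1/q)$.

By (A.6) and (A.7), $E_Qf(s)=O(1/q)$. Since $0\le u(0)-u(s)\le Kf(s)$, we get $E_Qu(s)=u(0)+O(1/q)$. Define

$$\tau=\frac{E_Qu(s)t_1}{E_Qu(s)},\qquad\alpha=\frac{\sum(\alpha_j+a_j^2)}{q-1},\qquad\ell=(q-1)\log\frac\alpha{\alpha_0}.$$

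Then $\tau=a_1W_0/W_1+O(1/q)$ by (A.8), and $\ell=O(1)$. So $\xi=(a_1,\tau,\ell,\beta)$ is bounded, with $a_1$ and $\tau$ bounded away from zero. The same is true of the vector $\xi_*=(a_*,\tau_*,\ell_*,\beta_*)$ of the solution in Lemma 1.

*Step 2: the normal part.* Put $\Delta_1=(q-1)\log\alpha-\log\Pi$. Applying (A.5) to the ratios $\alpha_j/\alpha$ gives

$$\sum\{(\alpha_j-\alpha)^2+a_j^2\}\le K\Delta_1.\tag{A.15}$$

Let $\tilde t\sim N(-a_1,\beta)$ and $\tilde s=(\tilde t^2+\alpha\chi^2_{q-1})/q$, with independent summands. Let $\varphi(s)$ be any of $f(s)$, $u(s)$ and $su(s)$. Lemma 2, applied to $(t_2,\dots,t_q)$ conditionally on $t_1$, gives

$$E_0\varphi(s)t_1^i=E\varphi(\tilde s)\tilde t^{\,i}+O(\Delta_1/q^2),\qquad i=0,1,2.\tag{A.16}$$

*Step 3: the contamination.* Put $z=t-\tau e_1$ and $s_\tau=\tau^2/q$, and define

$$\Delta_2=\epsilon E_Qu(s)z_1^2,\qquad\Delta_3=\epsilon q\{E_Qf(s)-f(s_\tau)\},\qquad\Delta_Q=E_Q\min(|z|^2,q).$$

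We have $q(s-s_\tau)=2\tau z_1+|z|^2$ and $E_Qu(s)z_1=0$. As $u$ vanishes for $|t|^2\ge q$, it follows that

$$qE_Qu(s)(s-s_\tau)=E_Qu(s)|z|^2\le K\Delta_Q.\tag{A.17}$$

Hence

$$\Delta_3=\epsilon E_Q\{u(s)|z|^2+q\,b(s)\},\qquad b(s)=f(s)-f(s_\tau)-u(s)(s-s_\tau).$$

By concavity $b\ge0$. Choose $s_2<1$ with $f(s_2)-u(s_2)\ge1/2$. For $s\ge s_2$ and large $q$ we have $b(s)\ge1/4$, while for $s\le s_2$ we have $u(s)\ge u(s_2)>0$. Therefore

$$0\le\Delta_2\le\Delta_3,\qquad\Delta_Q\le K\Delta_3.\tag{A.18}$$

For the three functions $\varphi$ of Step 2,

$$\Big|\varphi(s)-\varphi(s_\tau)-\frac{\varphi'(s_\tau)}{u(s_\tau)}u(s)(s-s_\tau)\Big|\le K\min\{(s-s_\tau)^2,1\}\le\frac Kq\min(|z|^2,q).$$

With (A.17) and (A.18), this yields

$$E_Q\varphi(s)=\varphi(s_\tau)+O(\Delta_3/q).\tag{A.19}$$

*Step 4: three equations.* Define functions of $\xi$ by

$$\begin{aligned}\Phi_1&=q\{(1-\epsilon)Ef(\tilde s)+\epsilon f(s_\tau)-r\},\\ \Phi_2&=(1-\epsilon)Eu(\tilde s)\tilde t+\epsilon u(s_\tau)\tau,\\ \Phi_3&=(1-\epsilon)Eu(\tilde s)(\tilde t^2-\tilde s)+\epsilon u(s_\tau)(\tau^2-s_\tau).\end{aligned}$$

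By (A.6), $E_Hf(s)=r$, $E_Hu(s)t_1=0$ and $E_Hu(s)(t_1^2-s)=0$. Also $\epsilon E_Qu(s)t_1^2=\epsilon\tau^2E_Qu(s)+\Delta_2$. Substituting (A.16) and (A.19), we find

$$\Phi(\xi)=(-\Delta_3,\,0,\,-\Delta_2)+O\big((\Delta_1+\Delta_3)/q\big),\qquad\Phi(\xi_*)=0.\tag{A.20}$$

Uniformly on bounded sets with $\beta>0$, the gradients of $\Phi_1,\Phi_2,\Phi_3$ differ by $o(1)$ from those of

$$L_1=W_0s_0\ell+L_3,\qquad L_2=W_1\tau-W_0a_1,\qquad L_3=W_0(a_1^2+\beta)+W_1\tau^2.$$

To verify this, use

$$\partial_{a_1}E\psi(\tilde t)=-E\psi'(\tilde t),\qquad\partial_\beta E\psi(\tilde t)=\tfrac12E\psi''(\tilde t),\qquad\partial_\ell\tilde s=\frac{\alpha\chi^2_{q-1}}{q(q-1)}.$$

The required second derivatives exist almost everywhere and grow at most polynomially, since $u'$ is Lipschitz. Each differentiation through $\tilde s$ or $s_\tau$ produces a factor $1/q$ times a variable with bounded moments. The first such factor cancels the $q$ in $\Phi_1$, and every term in which a factor $1/q$ remains tends to zero. In the other terms, $\tilde s\to s_0$ in probability and $s_\tau\to0$, which gives the stated gradients.

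*Step 5: comparison.* Put

$$\Delta=\Delta_1+\Delta_3+(\beta-\beta_*)_+,$$

and write $\approx$ for equality up to $o(1)(|\xi-\xi_*|+\Delta)$. The bound $\det C\le\det C_*$ implies $\beta e^\ell\ge\beta_*e^{\ell_*}$, and so $\beta-\beta_*\ge-\beta_*|\ell-\ell_*|$. As $\beta_*\to0$, we have $\beta-\beta_*\approx(\beta-\beta_*)_+$.

Integrating the gradients along the segment from $\xi_*$ to $\xi$ and using (A.20), we get $L(\xi)-L(\xi_*)\approx(-\Delta_3,0,-\Delta_2)$. It follows that

$$\begin{aligned}W_1(\tau-\tau_*)&\approx W_0(a_1-a_*),\\ W_0(a_1+a_*+\tau+\tau_*)(a_1-a_*)&\approx-\Delta_2-W_0(\beta-\beta_*)_+,\\ W_0s_0(\ell-\ell_*)&\approx-(\Delta_3-\Delta_2).\end{aligned}$$

Thus $|\xi-\xi_*|\le K\Delta$ for large $q$, and all the errors are $o(1)\Delta$. By (A.14), (A.15) and (A.18),

$$\begin{aligned}\log\frac{|\mu|^2/\det C}{\theta_*^2/\det C_*}&\le\frac{2(a_1-a_*)}{a_*}+K\beta\Delta_1+(\ell-\ell_*)-\Delta_1\\&\le-\Delta/K+o(1)\Delta.\end{aligned}$$

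The left side is nonnegative by (A.13). For large $q$ we must therefore have $\Delta=0$, with equality in (A.13). Then $\xi=\xi_*$, $a_j=0$ for $j\ge2$, and $\Delta_Q=0$. So $Q$ is the point mass at $\lambda_*(a_*+\tau_*)e_1=Y_*e_1$. ∎

Lemma 5 holds for any choice of maximizer. By Lemma 1, all maximizers therefore share the same $\theta_*$ when $q$ is large.

### A.7. Proof of Theorem 3

*Upper bounds.* Let $p\ge1$ and $(\mu,\Gamma,C)\in\mathcal S_\epsilon$. Then

$$\tilde\mu=\Omega^{-1/2}\mu,\qquad\tilde C=\Omega^{-1/2}C\,\Omega^{-1/2}$$

is a location S-solution for the law of $\Omega^{-1/2}(y-\Gamma^\top\tilde x)$, which is an $\epsilon$-contaminated standard normal law. Since $\|\Omega\|\le\det\Omega$,

$$\frac{|\mu|^2}{\det C}\le\frac{|\tilde\mu|^2}{\det\tilde C},\qquad\frac{\lambda_{\max}(C)}{\det C}\le\frac{\lambda_{\max}(\tilde C)}{\det\tilde C}.$$

Recall that $\det C\le\sigma_\infty^{2q}$. Lemma 5 gives $|\mu|\le\theta_*$, and for $p=1$ it also gives the uniqueness assertion in (a). Lemma 3(iii) gives $\lambda_{\max}(C)\le\sigma_0^2R^2(1+K/q)$. Lemma 3(ii) gives (3.2), and hence $\lambda_{\min}(C)\ge\sigma_0^2(1-K/q)$.

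*Attainment.* Let $Q$ be the point mass at $(0,Y_*e_1)$. We claim that any solution that gives this point a distance $d\le c$ has $\det C=\sigma_\infty^{2q}$ and $|\mu|\ge\theta_*$.

Put $\omega=(\det\Omega)^{1/2}$. The transformed outlier $\Omega^{-1/2}Y_*e_1$ has norm at least $Y_*/\omega$. Symmetrizing $(\tilde\mu,\tilde C)$ along its direction gives a quadruple $(\theta,\lambda,\sigma,\tau)$ that satisfies the first constraint of (3.1), with

$$\tau\le c,\qquad\omega\lambda\sigma^{q-1}=(\det C)^{1/2},\qquad\omega(\theta+\lambda\tau)\ge Y_*.$$

Moreover, $(1+\theta^2)/\lambda^2$ is the second moment of a unit projection of the standardized residual at the model. It is bounded by Lemma 3(i).

Keep $\theta/\lambda$ and $\sigma$ fixed, and regard $g=Ef(\tilde s)$ as a function of the variance $\beta\in(0,\lambda^{-2}]$ of $\tilde t$. Then

$$q\,\partial_\beta g=Eu(\tilde s)+O(1/q).$$

Whenever $g\le f(s_0)$, we have $Eu(\tilde s)\ge2\eta u(s_1)$ as in Lemma 3(i), so the derivative is positive for large $q$. The condition $g\le f(s_0)$ holds at $\beta=\lambda^{-2}$, and it therefore persists as $\beta$ decreases. Thus

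$$g(\omega\theta,\omega\lambda,\sigma)\le g(\theta,\lambda,\sigma),$$

strictly if $\omega>1$. The quadruple $(\omega\theta,\omega\lambda,\sigma,\tau)$ is admissible with value at least $Y_*$, so it is a maximizer. By Lemma 1, both of its constraints are equalities. Hence $\omega=1$, $\det C=\sigma_\infty^{2q}$ and $|\mu|\ge\theta=\theta_*$, as claimed.

By (A.2), a solution with $\det C<\sigma_\infty^{2q}$ would have $d<c$, which the claim excludes. So the feasible triple $(\theta_*e_1,0,C_*)$ is a solution. This proves (a). Lemma 4 now gives (b) and shows that $C_*$ attains the bounds in (c).

Finally, move the point mass to $(0,Ye_1)$ with $\theta_*\le Y<Y_*$. The triple $(\theta_*e_1,0,C_*)$ then satisfies the constraint strictly, so all solutions have $\det C<\sigma_\infty^{2q}$ and $d<c$. As $Y\uparrow Y_*$, their limit points in $\mathcal K$ are solutions covered by the claim. Hence $|\mu|\to\theta_*$ for every choice of solutions. ∎
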